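# The Cost of Translation Invariance in Kernel Two-Sample Tests on Blob Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2020) credit the success of deep-kernel two-sample tests to their ability to vary over space, and illustrate this with the "Blob" mixture of Gaussians. On a symmetric version of that problem, we determine up to constants the sample size needed by the best translation-invariant kernel, chosen with full knowledge of both distributions. The result covers every set of $K$ integer centres and most orientations of the modes, provided that the modes are well separated and the signal is weak. Translation invariance costs an explicit factor between $1$ and $\sqrt K$, which measures how often differences between centres repeat.

On a square grid the factor has order $\sqrt K$. This gives problems on which a deep kernel, selected from a finite family of small networks, needs $\operatorname{polylog}K$ samples, while every translation-invariant kernel needs $\Omega(\sqrt K)$. If the differences are distinct, the factor is bounded. On generic sets of less than half the ambient dimension, translation-invariant kernels approach the power of any kernel. Our lower bound concerns the actual permutation test, at level $0.05$ and power $0.8$ for example, and places no regularity conditions on the kernel.

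## 1 Introduction

A two-sample test decides whether two datasets share a distribution. Tests based on the maximum mean discrepancy (MMD; Gretton et al., 2012) are consistent with any bounded characteristic kernel, but their sample size depends heavily on which one is used. The usual choices are *translation invariant*: $k(x,y)=\psi(x-y)$.

Liu et al. (2020) proposed to learn a *deep kernel* instead,
$$k(x,y)=\big[(1-\epsilon)\,\kappa(\phi(x),\phi(y))+\epsilon\big]\,q(x,y),\tag{1}$$
with a neural network $\phi$ and Gaussian kernels $\kappa$ and $q$. Their Section 3 argues that a translation-invariant kernel must be suboptimal when the local shape of the data changes from place to place. The evidence is an experiment on nine Gaussian modes arranged in a grid, in which the deep kernel beats a Gaussian kernel with tuned lengthscale.

That experiment does not isolate translation invariance. The class of translation-invariant kernels is infinite-dimensional, and an oscillating $\psi$ can compare the shapes of distant modes. How large is the advantage over the *best* kernel in this class?

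We answer this question for Blob mixtures with arbitrary integer centres, under separation and weak-signal conditions (Theorem 2). Roughly, deep kernels gain the square root of the number of pairs of modes that share a typical displacement. A grid makes this gain as large as possible, and a learned deep kernel realizes it up to a logarithm (Corollary 3). Moving the same modes to other positions can reduce the gain to a constant. Spatial variation alone therefore does not explain the advantage. On generic low-dimensional data, there is no advantage over the best translation-invariant kernel at all (Theorem 5).

The main difficulty is the lower bound. Neither the power criterion of Liu et al. nor the variance of the statistic determines the power of an arbitrary kernel. We instead use an identity for the expected $p$-value, together with an anti-concentration argument that shows where the kernel can be truncated.

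## 2 Permutation Tests with the MMD

**The test.** We observe independent samples $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$. For finitely supported signed measures, write $\langle A,A'\rangle=\iint k\,dA\,dA'$. The statistic is
$$\widehat{\mathrm{MMD}}{}_b^2=n^{-2}\langle S,S\rangle,\qquad S=\sum_i(\delta_{X_i}-\delta_{Y_i}).$$
The $p$-value $\hat p$ is the fraction of balanced relabellings of the pooled sample whose statistic is at least the observed one. The test rejects if $\hat p\le\alpha$.

This test is defined for every symmetric measurable $k$, and it ignores the diagonal of the Gram matrix. The minimum-variance unbiased estimator gives the same test. Liu et al. use a close variant that omits the terms $k(X_i,Y_i)$. We keep those terms when testing.

**Sample size.** Fix $\alpha,\beta\in(0,1)$ with $(1-\alpha)(1-\beta)>3/4$, such as $\alpha=0.05$ and $\beta=0.2$. Let $N_{\rm TI}$ be the least $n$ at which some translation-invariant kernel has power at least $1-\beta$ against $(\mathbb P,\mathbb Q)$. Define $N_{\rm deep}$ in the same way for kernels (1) with ReLU networks, and $N_*$ for arbitrary level-$\alpha$ tests.

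The kernel may depend on $\mathbb P$, $\mathbb Q$ and $n$. A lower bound on $N_{\rm TI}$ therefore also applies to a kernel learned from any amount of separate training data. Positive constants $c,C$ depend only on $\alpha,\beta$ and may change between occurrences.

**The expected $p$-value.** Let $J$ be the number of $X$'s that a uniformly random relabelling leaves in the first group. Put
$$A=\sum_{i\le J}(\delta_{X_i}-\delta_{Y_i}),\qquad A'=\sum_{i>J}(\delta_{X_i}-\delta_{Y_i}).$$

**Proposition 1.** *For every symmetric measurable $k$, we have $\mathbb E\hat p=\Pr(\langle A,A'\rangle\le0)$.*

*Proof.* The relabelling keeps the labels of $J$ points from each sample and flips the rest. By exchangeability we may take the kept points to be the first $J$. Then $S=A+A'$ becomes $A-A'$, so $\langle S,S\rangle$ decreases by $4\langle A,A'\rangle$. ∎

The quantity $\langle A,A'\rangle$ is the unnormalized cross-MMD of Shekhar et al. (2022). Comparing tests by their expected $p$-values goes back to Dempster and Schatzoff (1965). The Monte Carlo estimate of $\hat p$ has the same mean, so our lower bound holds with any number of random permutations.

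**Relationship to earlier work.** MMD tests with a fixed kernel can be minimax suboptimal (Balasubramanian et al., 2021; Hagrass et al., 2024). Shrinking the bandwidth restores optimal rates on Sobolev classes (Schrab et al., 2023; Li and Yuan, 2024; Hagrass and Sriperumbudur, 2026). In these results the hard alternative is chosen after the kernel, whereas we choose the kernel after the alternative.

Ramdas et al. (2015) and Yan and Zhang (2023) study the loss of power of distance-based kernels in high dimension. For testing uniformity on a compact homogeneous space, Beran (1968) found the locally most powerful invariant test. It is built from the autocorrelation of the alternative, and our upper bound adapts that idea. We know of no earlier sample-size lower bound covering every translation-invariant kernel on a single pair of distributions in $\mathbb R^d$.

## 3 Limits of Translation-Invariant Kernels

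**Blob mixtures.** Let $V\subset\mathbb Z^2$ be a set of $K\ge2$ centres, with orientations $s\in\{\pm1\}^V$. For $\sigma>0$ and $0<\rho\le1/2$, set
$$\Sigma_\pm=\sigma^2\begin{pmatrix}1&\pm\rho\\ \pm\rho&1\end{pmatrix},\qquad \mathbb P=\frac1K\sum_{a\in V}\mathcal N(a,\Sigma_{s_a}),\qquad \mathbb Q=\frac1K\sum_{a\in V}\mathcal N(a,\Sigma_{-s_a}).\tag{2}$$
At each centre, the two distributions are tilted in opposite directions.

**Repeated differences.** Let $r(t)$ count the pairs $(a,b)\in V^2$ with $a-b=t$. Define
$$D=\min_{B\subseteq V}\Bigg\{|B|+\Bigg(\sum_{a,b\in V\setminus B}\frac1{r(a-b)}\Bigg)^{1/2}\Bigg\},\qquad G=\frac KD.\tag{3}$$
For $B=\emptyset$, the sum is the number $|V-V|$ of distinct differences. The set $B$ discounts a few exceptional centres that create many differences. Since $r\le K$, we have $\sqrt K\le D\le K$.

We also put
$$r_{\min}(a)=\min_{b\in V}r(a-b),\qquad\Gamma=\sum_{a\in V}\frac1{r_{\min}(a)}\in[1,K].$$
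We use two conditions, each with a sufficiently small constant $c$.

- **(S)** The modes are separated: $\sigma^2\log(K/\rho)\le c$.
- **(W)** The signal is weak: $\Gamma\rho\log(K/\rho)\le c$.

**Theorem 2.** *Consider the mixtures (2). In (b) and (c), let the $s_a$ be $8$-wise independent fair signs.*

*(a) Under (S), for every $s$, we have $c\rho^{-2}\le N_*\le N_{\rm deep}\le C\rho^{-2}$. The Gaussian kernel of lengthscale $\sigma$ reaches power $1-\beta$ with $C\sqrt K\rho^{-2}$ samples.*

*(b) Under (S), with probability at least $0.95$ over $s$, we have $N_{\rm TI}\le CG\rho^{-2}$.*

*(c) Under (W), with probability at least $0.95$ over $s$, we have $N_{\rm TI}\ge cG\rho^{-2}$. This remains true if every even measurable $\psi$ is allowed, positive definite or not.*

*Thus under (S) and (W), $N_{\rm TI}/N_{\rm deep}\asymp G$ with probability at least $0.9$.*

The proof is in Appendix A.

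**Examples.** Let $\bar r$ be the mean of $r(a-b)$ over $V^2$. Then
$$K/\sqrt{|V-V|}\ \le\ G\ \le\ 4\sqrt{\bar r}.$$
The first inequality takes $B=\emptyset$. For the second, either $|B|>K/2$, or Cauchy–Schwarz bounds the sum in (3) below by $(K/2)^4/(K^2\bar r)$.

- On an $L\times L$ grid, $|V-V|\le4K$, so $G\asymp\sqrt K$. The ordinary Gaussian kernel is then optimal, up to constants, among all translation-invariant kernels. Here $\Gamma=\big(\sum_{j=1}^L1/\min(j,L+1-j)\big)^2\le C\log^2K$.
- If all nonzero differences are distinct, as for $V=\{(j,j^2):1\le j\le K\}$, then $\bar r\le2$ and $G\asymp1$.
- If $V=V_0\times\{1,\dots,L\}$, where $V_0\subset\mathbb Z$ has distinct nonzero differences, then $G\asymp\sqrt L$. Every intermediate exponent therefore occurs.

**The population power criterion misses the gap.** Liu et al. rank kernels by $\mathrm{MMD}^2/\sigma_{\mathfrak H_1}$, where $\sigma_{\mathfrak H_1}^2$ is the asymptotic variance of the estimator under the alternative. Under (S), this ratio is at most $C\rho$ for every bounded kernel and at least $c\rho$ for the Gaussian kernel, whatever $K$ is (Appendix A.4).

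**Why both distributions are tilted.** In the original Blob problem, the modes of $\mathbb P$ are isotropic. If we make that change in (2), the function $\cos(2\pi x_1)\cos(2\pi x_2)$ has mean $e^{-4\pi^2\sigma^2}$ under $\mathbb P$. Under $\mathbb Q$, its mean is larger by the factor $\cosh(4\pi^2\sigma^2\rho)$. For fixed $\sigma$ and $\rho$, the periodic kernel $\psi(t)=\cos(2\pi t_1)\cos(2\pi t_2)$ then needs a number of samples bounded independently of $K$.

## 4 Relationship to Learned Deep Kernels

Theorem 2 compares two oracles. The separation survives when only the translation-invariant kernel gets the oracle. Let
$$\hat J_\lambda=\widehat{\mathrm{MMD}}{}_u^2\big/(\hat\sigma^2+\lambda)^{1/2}$$
be the training objective in equations (4)–(5) of Liu et al.

**Corollary 3.** *Let $V=\{0,\dots,L-1\}^2$, with $L\ge2$ a power of two, and assume (S). There are a family of orientation patterns and a family $\mathcal K$ of at most $K^8$ kernels (1), with ReLU networks of size $\operatorname{polylog}K$, such that the following hold.*

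*(a) Take any pattern in the family, $0<\lambda\le1$, and $n\ge C\log K/(\rho^2\sqrt\lambda)$. Exactly maximizing $\hat J_\lambda$ over $\mathcal K$ on $n$ pairs, and testing on $n$ fresh pairs, has power at least $1-\beta$.*

*(b) Under (W), at least $95\%$ of the patterns have $N_{\rm TI}\ge c\sqrt K/\rho^2$.*

For example, take $\lambda=1$, $\rho=c/\log^3K$ and $\sigma^2=c/\log K$. The learned test uses $O(\log^7K)$ samples in total, while every translation-invariant kernel needs $\Omega(\sqrt K)$. The choice $\lambda=n^{-1/3}$ analysed by Liu et al. also gives a polylogarithmic sample size.

## 5 When Translation Invariance Costs Nothing

Without atoms, positive definiteness does not restrict the attainable power.

**Lemma 4.** *Let $\mathbb P,\mathbb Q$ be non-atomic laws on $\mathbb R^d$, and let $\psi$ be even and measurable. For every $n$ and $\varepsilon>0$, some continuous, characteristic, translation-invariant kernel has power at least that of $\psi(x-y)$ minus $\varepsilon$.*

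A translation-invariant kernel is therefore limited only by the information lost in passing from $(x,y)$ to $x-y$. On low-dimensional data there is typically no such loss.

**Theorem 5.** *Let $d>2m$, and let $\Phi_0:[0,1]^m\to\mathbb R^d$ be Lipschitz. For $\Lambda\in\mathbb R^{d\times2m}$, put*
$$\Phi(y)=\Phi_0(y)+\Lambda\,(y_1,\dots,y_m,y_1^2,\dots,y_m^2)^{\mathsf T}.$$
*For almost every $\Lambda$, the following holds. Let $\mathbb P,\mathbb Q$ be images under $\Phi$ of absolutely continuous laws. For every measurable kernel $k$, every $n$ and every $\varepsilon>0$, some continuous, characteristic, translation-invariant kernel has power at least that of $k$ minus $\varepsilon$.*

Perrin and Meiring (2003) give a related representation of nonstationary covariances by stationary ones in twice the dimension. Our genericity argument follows the probabilistic embedding theorem of Barański et al. (2020).

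The kernels in Theorems 2(b) and 5 depend on the problem and may have a tall spike at the origin. We do not claim that they are easy to learn.

## 6 Conclusions

On symmetric, well-separated Blob mixtures with equal weights, deep kernels can save a factor of order $\sqrt K$ in sample size over translation-invariant kernels, and no more. For weak signals and most orientations, the saving is determined by the repeated differences among the centres. Where differences do not repeat, a large practical advantage must come from another source, such as ease of representation or training.

The lower bound has two limitations. It requires (W), which is mild on grids but stronger for scattered centres. It also excludes only powers above $3/(4(1-\alpha))$, and does not show that the power stays near $\alpha$.

## A Theoretical Analysis

Section A.1 collects moment bounds, and Section A.2 proves the lower bound. Section A.3 constructs the kernels for the upper bounds. Section A.4 contains the remaining proofs.

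### A.1 Preliminaries

For two independent i.i.d. samples of sizes $n_1,n_2$ and a square-integrable $H$, expanding the covariances gives
$$\operatorname{Var}\sum_{i,j}H(Z_i,Z'_j)\le n_1n_2\,\mathbb EH^2+n_1n_2^2\,\mathbb E\big[\mathbb E[H\mid Z]^2\big]+n_1^2n_2\,\mathbb E\big[\mathbb E[H\mid Z']^2\big].\tag{4}$$
The hypergeometric variable $J$ has mean $n/2$ and variance at most $n/4$. Hence
$$\Pr\big(J\notin[n/4,3n/4]\big)\le4/n.\tag{5}$$

**Lemma 6.** *Let $\mu=(\mathbb P+\mathbb Q)/2$, and let $k\in L^2(\mu\otimes\mu)$ be symmetric. Put $f=\int k(\cdot,y)\,d(\mathbb P-\mathbb Q)(y)$, and suppose that $m=\int f\,d(\mathbb P-\mathbb Q)>0$. The power is at least $1-\beta/2$ whenever*
$$n\ge C\max\big\{1,\ \|k\|_{L^2(\mu\otimes\mu)}/m,\ \|f\|_{L^2(\mu)}^2/m^2\big\}.$$
*For a positive definite kernel bounded by $1$, it suffices that $n\ge C/\mathrm{MMD}^2$.*

*Proof.* Take $H=\langle\delta_X-\delta_Y,\delta_{X'}-\delta_{Y'}\rangle$. Then $\mathbb EH=m$, $\mathbb EH^2\le16\|k\|^2$ and $\mathbb E[H\mid X,Y]=f(X)-f(Y)$. Proposition 1, (4), (5) and Chebyshev's inequality give
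$$\mathbb E\hat p\le C\Big(\frac1n+\frac{\|k\|^2}{n^2m^2}+\frac{\|f\|^2}{nm^2}\Big).$$
Now use $\Pr(\hat p>\alpha)\le\mathbb E\hat p/\alpha$. In the positive definite case, $f^2\le m=\mathrm{MMD}^2\le4$. ∎

**The local laws.** Let $\nu_\pm=\mathcal N(0,\Sigma_\pm)$ and $\nu=(\nu_++\nu_-)/2$. Then $\nu_\pm=(1\pm\eta)\nu$, where
$$\eta(u)=\tanh\frac{\rho u_1u_2}{\sigma^2(1-\rho^2)},\qquad\|\eta\|_{L^2(\nu)}\le C\rho,\qquad\nu(|\eta|>C\rho x)\le2e^{-x}.\tag{6}$$
The reflection $u_1\mapsto-u_1$ preserves $\nu$ and negates $\eta$.

We generate an observation as $a+u$. Under $\mathbb P$ and $\mathbb Q$, the pair $(a,u)$ has densities $1+s_a\eta(u)$ and $1-s_a\eta(u)$ with respect to $\mathrm{Unif}(V)\otimes\nu$.

**Difference matrices.** Call $W\in\mathbb R^{V\times V}$ a *difference matrix* if $W_{ab}=w(a-b)$ for some function $w$. Then $\|W\|_F^2=\sum_tr(t)w(t)^2$. Let $B$ attain the minimum in (3). Let $\tilde s$ equal $s$ on $V\setminus B$ and $0$ elsewhere in $\mathbb Z^2$.

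**Lemma 7.** *With probability at least $0.95$, every difference matrix satisfies*
$$|\tilde s^{\mathsf T}W\tilde s|\le CD\|W\|_F,\qquad\|W\tilde s\|^2\le C\Gamma D\|W\|_F^2.\tag{7}$$

*Proof.* Distinct ordered pairs with the same nonzero difference give distinct monomials $s_as_b$, and these are orthonormal. Let $c_t=\sum_{a-b=t}\tilde s_a\tilde s_b$. Treating $t=0$ separately,
$$\mathbb E\sum_t\frac{c_t^2}{r(t)}\le K+\sum_{a,b\in V\setminus B}\frac1{r(a-b)}\le2D^2.$$
Since $\tilde s^{\mathsf T}W\tilde s=\sum_tw(t)c_t$, Markov's inequality and Cauchy–Schwarz give the first bound.

For the second, set $R_{at}=\tilde s_{a-t}/\sqrt{r(t)}$ for $a\in V$ and $t\in V-V$. Then $W\tilde s=R\,(\sqrt{r(t)}\,w(t))_t$, so it suffices to bound $\|RR^{\mathsf T}\|$.

Each diagonal entry of $RR^{\mathsf T}$ is at most $\sum_b1/r(a-b)\le\Gamma$. By orthonormality, the off-diagonal part has expected squared Frobenius norm at most
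$$\sum_t\frac{r(t)^2}{r(t)^2}=\sum_{a,b}\frac1{r(a-b)}\le K\Gamma.$$
With the required probability, $\|RR^{\mathsf T}\|\le\Gamma+C\sqrt{K\Gamma}\le C\Gamma D$. ∎

We also use the following consequence of the polynomial Littlewood–Offord theorem.

**Theorem 8** (Razborov and Viola, 2013; Meka et al., 2016)**.** *For each $\varepsilon>0$ there is an $r_0$ with the following property. Suppose that a multilinear polynomial of degree two has $r_0$ quadratic monomials on disjoint pairs of variables, each with coefficient at least $1$ in absolute value. At independent fair signs, its value lies in $[-1,1]$ with probability at most $\varepsilon$.*

### A.2 The lower bound

We prove Theorem 2(c). Fix $s$ satisfying (7) and an even measurable $\psi$. Choose $\varepsilon>0$ with $3/4+2\varepsilon<(1-\alpha)(1-\beta)$. Assume (W) and
$$\gamma:=n\rho^2D/K\le c.$$
We show that $\mathbb E\hat p\ge1/4-2\varepsilon$. This suffices, because the power is at most $(1-\mathbb E\hat p)/(1-\alpha)$. The small constants here and in (W) are chosen last.

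**Step 1: discard a negligible part of the signal.** Replace $s$ by $\tilde s$ in the densities $1\pm s_a\eta(u)$. The Kullback–Leibler divergence of the old joint law of the data from the new one is at most
$$2n\|\eta\|^2|B|/K\le C\gamma.$$

By (6), we can choose $p_0=C\rho\log(K/\rho)$ so that $\nu(|\eta|>p_0/2)\le(\rho/K)^3$. Replace $\eta$ by $\tilde\eta=\eta\,\mathbf 1\{|\eta|\le p_0/2\}$, which still has mean zero. Since $n\le(K/\rho)^2$, this costs at most $2\rho/K$ in total variation.

Together the two changes move $\mathbb E\hat p$ by at most $\varepsilon$. We use the modified laws from now on. By (W), $\Gamma p_0$ is as small as we wish.

**Step 2: separate signal from noise.** Let $\omega=(a,v)$, with $a$ uniform on $V$ and, independently, $v=(u^+,u^-)\sim\nu\otimes\nu$. Put
$$x^\pm=a+u^\pm,\qquad\vartheta(v)=\tilde\eta(u^+)-\tilde\eta(u^-),\qquad\theta(\omega)=\tilde s_a\vartheta(v).$$
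Then $|\theta|\le p_0$ and $\mathbb E\vartheta^2\le C\rho^2$.

Let $\varsigma$ be a sign with conditional mean $\theta(\omega)$. For bounded $f$,
$$\mathbb E[f(u^\varsigma)\mid a]=\int f\,d\nu+\tfrac12\tilde s_a\,\mathbb E\big[\vartheta\cdot(f(u^+)-f(u^-))\big]=\int f\,(1+\tilde s_a\tilde\eta)\,d\nu.$$
The same calculation applies to $-\varsigma$. An observation with label $y\in\{\pm1\}$ can therefore be generated as $x^{y\varsigma}$. Its signed point mass is
$$y\,\delta_{x^{y\varsigma}}=y\,\mathsf e(\omega)+\varsigma\,\mathsf o(\omega),\qquad\mathsf e=\tfrac12(\delta_{x^+}+\delta_{x^-}),\quad\mathsf o=\tfrac12(\delta_{x^+}-\delta_{x^-}).$$

Generate $\varsigma=\xi+\zeta$ as follows.

- With probability $p_0$, independently of $\omega$, the observation is *informative*. Then $\zeta=0$, and $\xi$ is a sign of mean $\theta/p_0$.
- Otherwise $\xi=0$, and $\zeta$ is a fair sign.

Condition on $J$. The measure $A$ of Proposition 1 is $A_1+A_0$, where
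$$A_1=\sum_{l\le2J}\xi_l\,\mathsf o(\omega_l),\qquad A_0=\sum_{l\le2J}\big(y_l\,\mathsf e(\omega_l)+\zeta_l\,\mathsf o(\omega_l)\big).$$
We may take $y$ uniform among balanced sign vectors, independently of everything else. Then $(A_1,A_0)$ and $(A_1,-A_0)$ have the same law. Decompose $A'$ in the same way, and put
$$T_1=\langle A_1,A_1'\rangle,\qquad T_0=\langle A_0,A_0'\rangle.$$

Consider the four numbers $\langle A_1\pm A_0,A_1'\pm A_0'\rangle$, each distributed as $\langle A,A'\rangle$. Two of them have average $T_1-|T_0|$. Therefore
$$\Pr(\langle A,A'\rangle\le0)\ge\tfrac14\Pr(T_1\le|T_0|).\tag{8}$$

Let $n_0$ be a large constant. If $n\le n_0$, no observation is informative with probability at least $1-2n_0p_0\ge1-\varepsilon$. In that case $T_1=0$, and (8) finishes the proof.

Otherwise, by (5), we may assume $J\in[n/4,3n/4]$ at a cost of $\varepsilon$ in probability. We will prove that, for every $z>0$,
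$$\Pr(|T_0|\le z)\ge\varepsilon\quad\Longrightarrow\quad\Pr(T_1>z)\le\varepsilon.\tag{9}$$
Letting $z$ decrease to the $\varepsilon$-quantile of $|T_0|$ then gives $\Pr(T_1\le|T_0|)\ge1-2\varepsilon$. Together with (8) and Step 1, this yields
$$\mathbb E\hat p\ge\tfrac14(1-3\varepsilon)-\varepsilon\ge\tfrac14-2\varepsilon.$$

To prove (9), rescale $\psi$ so that $z=1$, and assume $\Pr(|T_0|\le1)\ge\varepsilon$. Define
$$M(\omega,\omega')=\langle\mathsf o(\omega),\mathsf o(\omega')\rangle.$$
This function is symmetric. For fixed $v,v'$, it depends on the centres only through $a-a'$.

**Step 3: small noise forces a small kernel outside a small set.** We claim that there is a set $\mathcal R$ with
$$\Pr(\omega\in\mathcal R)\le\frac Cn,\qquad\mathbb E\big[\min(M^2,1)\,\mathbf 1\{\omega,\omega'\notin\mathcal R\}\big]\le\frac C{n^2}.\tag{10}$$
Separate control of rows and entries is familiar from the theory of U-statistics (Giné et al., 2000).

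Let $j_0$ be a large constant, and put $\ell=\lfloor n/(4j_0)\rfloor$. We take $n_0\ge4j_0$, so that $\ell\ge n/(8j_0)$. By Markov's inequality, each of $A$ and $A'$ contains at least $n/4$ uninformative observations, except with total probability $4p_0$.

On each side, form $j_0$ disjoint blocks of $\ell$ uninformative observations. Let $Z_j$ be the sum of $\zeta_l\zeta'_{l'}M(\omega_l,\omega'_{l'})$ over the two $j$th blocks. Given the blocks, the $Z_j$ are i.i.d.

Multiply the $\zeta$'s of each block by a new fair sign. This preserves their law. As a polynomial in the $2j_0$ new signs, $T_0$ has degree at most two, and has the $Z_j$ as coefficients of disjoint monomials.

Suppose that $\Pr(|Z_1|\ge1)\ge1/32$. For large $j_0$, at least $r_0(\varepsilon/4)$ of the $|Z_j|$ are at least $1$, except with probability $\varepsilon/4$. Theorem 8 then gives $\Pr(|T_0|\le1)\le\varepsilon/2+4p_0<\varepsilon$, a contradiction. Hence
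$$\Pr(|Z_1|\ge1)<1/32.\tag{11}$$

Now maximize $\mathbb Eg$ over functions $g(\omega,\omega')$ satisfying
$$0\le g\le\min(M^2,1),\qquad\mathbb E[g\mid\omega]\le1/\ell,\qquad\mathbb E[g\mid\omega']\le1/\ell.$$
A maximizer exists by weak compactness in $L^2$. The sum of $g$ over one pair of blocks has mean $\ell^2\mathbb Eg$. By (4), its variance is at most $3\ell^2\mathbb Eg$.

Suppose that $\ell^2\mathbb Eg\ge24$. By Chebyshev's inequality this sum, and hence the sum of $M^2$, is at least $12$ with probability at least $1/2$. Given the $\omega$'s, $Z_1$ is a bilinear form in fair signs. Its second moment is $\sum M^2$, and its fourth moment is at most $9(\sum M^2)^2$. The Paley–Zygmund inequality gives $Z_1^2\ge\frac14\sum M^2$ with conditional probability at least $1/16$. This contradicts (11), so $\mathbb Eg<24/\ell^2$.

Let $\mathcal R$ be the set of points at which either conditional mean of $g$ equals $1/\ell$. Its probability is at most $48/\ell$. When $\omega,\omega'\notin\mathcal R$, we have $g=\min(M^2,1)$ almost surely. Otherwise all three upper constraints would have a common positive slack on a set of positive measure, and we could increase $g$ there. This proves (10).

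**Step 4: truncate without breaking translation invariance.** Let $h(v)$ count the centres $a$ with $(a,v)\in\mathcal R$. By (10), $\mathbb Eh\le CK/n$. Define
$$\tilde M=M\cdot\mathbf 1\{|M|\le1\}\cdot\mathbf 1\big\{r(a-a')>4\max(h(v),h(v'))\big\}.$$
For fixed $v,v'$, this is a difference matrix, which we call $W_{vv'}$.

Consider a difference $t$ retained by the last indicator. At most $h(v)+h(v')\le r(t)/2$ of its representations have an endpoint in $\mathcal R$, and $M$ is constant over all its representations. So (10) gives
$$\mathbb E\tilde M^2=K^{-2}\,\mathbb E\|W_{vv'}\|_F^2\le C/n^2.\tag{12}$$

Let $\mathcal R^+=\mathcal R\cup\{(a,v):r_{\min}(a)\le4h(v)\}$. At most $\Gamma x$ centres have $r_{\min}(a)\le x$, so $\Pr(\omega\in\mathcal R^+)\le C\Gamma/n$. If $\omega,\omega'\notin\mathcal R^+$ and $|M|\le1$, then $\tilde M=M$.

Define
$$\tilde T_1=\sum_{l,l'}\xi_l\xi'_{l'}\tilde M(\omega_l,\omega'_{l'}).$$
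Only informative observations enter $T_1$ and $\tilde T_1$. A union bound and (10) give
$$\Pr(T_1\ne\tilde T_1)\le2np_0\cdot\frac{C\Gamma}n+n^2p_0^2\cdot\frac C{n^2}\le C\Gamma p_0.\tag{13}$$

**Step 5: bound the truncated signal.** We have $\mathbb E[\xi\mid\omega]=\theta$ and $\mathbb E[\xi^2\mid\omega]=p_0$. By (7), (12) and Cauchy–Schwarz,
$$|\mathbb E\tilde T_1|\le\frac{n^2}{K^2}\,\mathbb E\big|\vartheta(v)\vartheta(v')\,\tilde s^{\mathsf T}W_{vv'}\tilde s\big|\le\frac{n^2}{K^2}\cdot C\rho^2D\cdot\frac Kn=C\gamma.$$
In the same way,
$$\mathbb E\Big[\mathbb E[\theta(\omega')\tilde M\mid\omega]^2\Big]\le\frac{C\rho^2}{K^3}\,\mathbb E\|W_{vv'}\tilde s\|^2\le\frac{C\rho^2\Gamma D}{Kn^2}.$$
Since $\tilde M$ is symmetric, (4) gives $\operatorname{Var}\tilde T_1\le Cp_0^2+C\Gamma p_0\gamma$.

When $\gamma$ and $\Gamma p_0$ are small enough, Chebyshev's inequality and (13) show that $\Pr(T_1>1)\le\varepsilon$. This proves (9), and with it Theorem 2(c). ∎

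### A.3 Constructing the kernels

#### A.3.1 Translation-invariant kernels

Assume (S), and let $\kappa_\sigma(x)=e^{-\|x\|^2/(2\sigma^2)}$. Take an even function $w:V-V\to[-1,1]$ whose difference matrix satisfies $s^{\mathsf T}Ws\ge1$. Put
$$\psi(x)=\sum_tw(t)\,\kappa_\sigma(x-t).$$

We have $\nu(\|u\|_\infty>1/4)\le4e^{-1/(32\sigma^2)}$. It follows that $\psi(a+u-a'-u')$ differs from $w(a-a')\kappa_\sigma(u-u')$ by at most $4K^2e^{-1/(64\sigma^2)}$ in $L^2$. Choosing the constant in (S) small makes this less than any prescribed power of $\rho/K$. It is therefore negligible in the estimates below.

With $Z\sim\mathcal N(0,I_2)$, the Fourier representation of $\kappa_\sigma$ gives
$$\mathrm{MMD}^2(\nu_+,\nu_-;\kappa_\sigma)=4\,\mathbb E\big[e^{-\|Z\|^2}\sinh^2(\rho Z_1Z_2)\big]\ge c\rho^2.$$
Also $\int|\eta|\,d\nu\le C\rho$. In the notation of Lemma 6,
$$m\ge c\rho^2K^{-2}s^{\mathsf T}Ws,\qquad\|k\|\le C\|W\|_F/K,\qquad\|f\|^2\le C\rho^2K^{-3}\|Ws\|^2.\tag{14}$$
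Lemmas 4 and 6 show that it suffices to have $n\ge C$ and
$$n\ge\frac{CK}{\rho^2}\max\left\{\frac{\|W\|_F}{s^{\mathsf T}Ws},\ \frac{\|Ws\|^2}{(s^{\mathsf T}Ws)^2}\right\}.\tag{15}$$

Taking $W=I$ gives $\psi=\kappa_\sigma$ and $n=C\sqrt K/\rho^2$. This proves the Gaussian claim in Theorem 2(a). It also proves part (b) when $D<300$.

Now suppose $D\ge300$. Choose a maximal symmetric set $F$ of off-diagonal pairs subject to
$$d_a:=\sum_{b:(a,b)\in F}\frac1{r(a-b)}\le D\quad\text{for all }a.$$
We claim that $\tau:=\sum_ad_a\ge D^2/8$. If not, the set $B'=\{a:d_a>D-1\}$ has at most $D/4$ elements. By maximality, $F$ contains every off-diagonal pair avoiding $B'$. Then (3) gives $D\le D/4+\sqrt{\tau+1}<D$, a contradiction.

For $e=(a,b)$, write $s_e=s_as_b$. Let $F_t$ be the set of pairs in $F$ with difference $t$, and choose
$$w(t)=\frac1{r(t)}\sum_{e\in F_t}s_e.$$
This function is even and bounded by $1$, and $\mathbb E\|W\|_F^2=\tau$. Moreover,
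$$s_a(Ws)_a=d_a+\sum_{b\ne a}\ \sum_{e\in F_{a-b}\setminus\{(a,b)\}}\frac{s_{(a,b)}\,s_e}{r(a-b)}.$$

Every product in the double sum is a nonconstant monomial. Each monomial occurs at most $24$ times, counting all values of $a$. Indeed, it either specifies four centres, or it specifies two centres whose midpoint is the repeated one.

Over all $a$, the squared coefficients sum to at most $\sum_t|F_t|/r(t)=\tau$. By $8$-wise independence,
$$\mathbb E\,s^{\mathsf T}Ws=\tau,\qquad\operatorname{Var}(s^{\mathsf T}Ws)\le24\tau,\qquad\mathbb E\|Ws\|^2\le(D+24)\tau.$$
With probability at least $0.95$, we therefore have $s^{\mathsf T}Ws\ge\tau/2$, $\|W\|_F^2\le C\tau$ and $\|Ws\|^2\le CD\tau$. The maximum in (15) is then at most $C/D$. This proves Theorem 2(b). ∎

#### A.3.2 Deep kernels

The joint law of the data has divergence at most $2n\|\eta\|^2\le Cn\rho^2$ from the null in which both samples follow $\mu$. Pinsker's inequality gives $N_*\ge c\rho^{-2}$.

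Let $g(u)$ be $|u_1+u_2|-|u_1-u_2|$, clipped to $[-1,1]$. It has the sign of $u_1u_2$. There is a ReLU network with
$$\phi(a+u)=s_a\,g(u/\sigma)\qquad\text{for }a\in V,\ \|u\|_\infty\le1/4.\tag{16}$$
After shifting $V$ to have nonnegative coordinates, we build it in three stages.

1. Extract the binary digits of $a$, starting with the most significant. Each digit is computed exactly by a ramp made of two ReLUs. The final remainder is $u$.
2. Simulate a Boolean circuit for the bit $b=(1-s_a)/2$.
3. Output $g-2bg$, using $bg=\mathrm{ReLU}(g+2b-1)-b$.

In (1), take $\epsilon=1/2$ and let $\kappa$ have lengthscale $1$. The odd function $f_0(z)=ze^{-z^2/2}$ has norm $1$ in the reproducing kernel Hilbert space of $\kappa$. By (6), (16) and (S),
$$\int f_0(\phi)\,d(\mathbb P-\mathbb Q)=2\int f_0\big(g(u/\sigma)\big)\,\eta(u)\,d\nu+O\big(e^{-1/(32\sigma^2)}\big)\ge c\rho.$$
Here the integrand is nonnegative, and it is at least $c\rho$ on $[\sigma,2\sigma]^2$.

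As its lengthscale grows, $q$ tends boundedly to $1$. For a large enough lengthscale, the deep kernel thus has $\mathrm{MMD}^2\ge c\rho^2$. Lemma 6 completes the proof of Theorem 2(a). ∎

#### A.3.3 Learning the kernel (Corollary 3)

Identify $V$ with the field $\mathbb F_K$ through binary digits. For each polynomial of degree at most $7$, let the first bit of its value at $a$ determine $s_a$. A uniformly random polynomial gives $8$-wise independent fair signs. Part (b) then follows from Theorem 2(c).

Each polynomial has a Boolean circuit of size $O(\log^2K)$, so the networks (16) have polylogarithmic size. Let $\mathcal K$ consist of the corresponding kernels, with a common large lengthscale for $q$. One of them, $k^*$, has $\mathrm{MMD}^2\ge c\rho^2$.

For $0\le k\le1$, Theorem 7 of Gretton et al. (2012) gives
$$|\widehat{\mathrm{MMD}}_b-\mathrm{MMD}|\le C\sqrt{\log(2/\varepsilon)/n}$$
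with probability at least $1-\varepsilon$. By a union bound, this error is at most $C\sqrt{\log K/n}$ throughout $\mathcal K$, with probability at least $1-\beta/2$. Also $|\widehat{\mathrm{MMD}}{}_u^2-\widehat{\mathrm{MMD}}{}_b^2|\le8/n$.

The denominator of $\hat J_\lambda$ lies in $[\sqrt\lambda,9]$. On the event above, the maximizer $\hat k$ therefore satisfies
$$\widehat{\mathrm{MMD}}{}_u^2(\hat k)\ge\frac{\sqrt\lambda}9\,\widehat{\mathrm{MMD}}{}_u^2(k^*)\ge c\sqrt\lambda\,\rho^2.$$
For the stated $n$, it follows that $\mathrm{MMD}^2(\hat k)\ge c\sqrt\lambda\rho^2$. Applying Lemma 6 to the fresh sample proves part (a). ∎

### A.4 Remaining proofs

*Proof of Lemma 4.* The test rejects when enough relabellings have a strictly smaller statistic. The rejection region is therefore open in the off-diagonal Gram entries. By Fatou's lemma, power is lower semicontinuous under almost sure convergence of these entries.

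Approximating $\psi$ almost everywhere under the symmetric law of the difference of two $\mu$-samples, we may assume that $\psi\in C_c^\infty$. For $0<\tau\le1$, put
$$\psi_\tau(x)=\psi(x)+C_\psi\,\tau^{-d}e^{-\|x\|_1/\tau}.$$
Its Fourier transform is $\hat\psi(\xi)+C_\psi\prod_i2/(1+\tau^2\xi_i^2)$, which is integrable. Because $\hat\psi$ decays rapidly, one choice of $C_\psi$ makes it strictly positive for every $\tau\le1$. Hence $\psi_\tau$ is positive definite and characteristic.

Finally, $\psi_\tau(x)\to\psi(x)$ as $\tau\to0$ for each $x\ne0$, and the observations are almost surely distinct. ∎

*Proof of Theorem 5.* For $z=(y,y')\in[0,1]^{2m}$, put
$$\Psi_\Lambda(z)=\Phi(y)-\Phi(y'),\qquad U(z)=\big((y_i-y_i')_i,\ (y_i^2-y_i'^2)_i\big).$$
Thus $\Psi_\Lambda=\Psi_0+\Lambda U$.

Fix $z$ with $y_i\ne y_i'$ for all $i$. Then $U(\tilde z)=U(z)$ only for $\tilde z=z$. So $\|U(\tilde z)-U(z)\|$ is bounded below on the compact set $\{\|\tilde z-z\|\ge1/j\}$.

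Cover that set by $O(\tau^{-2m})$ balls of radius $\tau$ centred in it, and restrict $\Lambda$ to a bounded set. Suppose that $\Psi_\Lambda$ takes the value $\Psi_\Lambda(z)$ in one of the balls. Then its value at the centre is within $O(\tau)$ of $\Psi_\Lambda(z)$, which confines $\Lambda$ to a set of measure $O(\tau^d)$. The total measure is $O(\tau^{d-2m})$, and this tends to $0$ with $\tau$.

Taking countable unions and applying Fubini's theorem, we find that for almost every $\Lambda$ the map $\Psi_\Lambda$ is injective on a Borel set of full measure. By the Lusin–Souslin theorem, it has a measurable inverse there.

Consequently $\mu$ is non-atomic, and some measurable $\Theta$ satisfies $\Theta(Z-Z')=(Z,Z')$ almost surely for independent $Z,Z'\sim\mu$. The even function
$$\psi(t)=\tfrac12\big[k(\Theta(t))+k(\Theta(-t))\big]$$
almost surely reproduces every off-diagonal Gram entry of $k$. Now apply Lemma 4. ∎

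*The power criterion.* In the notation of Lemma 6, $\sigma_{\mathfrak H_1}^2=4(\operatorname{Var}_{\mathbb P}f+\operatorname{Var}_{\mathbb Q}f)\le8\|f\|^2$. For the Gaussian kernel, (14) with $W=I$ gives $m/\sigma_{\mathfrak H_1}\ge c\rho$.

For any bounded kernel, Cauchy–Schwarz gives
$$m^2\le4\|\eta\|^2\operatorname{Var}_\mu f=\|\eta\|^2\big(\sigma_{\mathfrak H_1}^2/2+m^2\big).$$
We have $\|\eta\|\le C\rho$, and $\|\eta\|$ is bounded away from $1$ for $\rho\le1/2$. Hence $m/\sigma_{\mathfrak H_1}\le C\rho$. ∎
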